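# A hidden Isaacs condition for differential games between two masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a zero-sum differential game between two masses that move with bounded speeds on the torus. The final cost is $\int F(m^X,m^Y)\,dx$, where $F$ is continuous and satisfies quadratic growth and coercivity bounds. The game is regularized by diffusion or by bounds on the derivatives of the controls. We prove that its values converge for all Lipschitz initial data, as the two regularizations are removed independently, if and only if every linear perturbation of $F$ has a saddle point. In that case the limit is given by a Hopf-type formula, and open-loop controls are asymptotically optimal. Otherwise, for suitable constant data, the outcome depends on the ratio of the two diffusion coefficients, however small they are. We also compute the limit value of the first order lions and antelopes game in $\mathbb R^d$, and its long-time behavior, when the lions start from a bounded convex set.

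**2020 Mathematics Subject Classification.** Primary: 49N70; Secondary: 49N75, 49J35, 49J45, 35Q49.

## 1. Introduction

In the paper [3], which continues [2], Bagagiolo, Capuani and Marzufero introduce a zero-sum game where each of two populations steers its own density through a continuity equation. They characterize the values by Isaacs equations on a compact subset of a Hilbert space. Their approach rests on bounds for the spatial derivatives of the controls, which oblige neighboring agents to move alike. They also propose adding a diffusion and letting it vanish, and they describe a game between lions and antelopes that they leave unsolved.

Here we ask whether the value survives when these regularizations are removed, so that only the speed limit of classical pursuit-evasion remains. The densities solve
$$m^X_t-\sigma_X\Delta m^X+\operatorname{div}(\alpha m^X)=0,\qquad m^Y_t-\sigma_Y\Delta m^Y+\operatorname{div}(\beta m^Y)=0 \tag{1}$$
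on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with initial data $\bar m^X,\bar m^Y$. The controls satisfy $|\alpha|\le c_X$ and $|\beta|\le c_Y$. Their first two spatial derivatives are bounded by $M_X$ and $M_Y$, where $M_i=\infty$ is allowed if $\sigma_i>0$. Population $X$ minimizes, and population $Y$ maximizes,
$$J(\alpha,\beta)=\int F\big(m^X(x,T),m^Y(x,T)\big)\,dx. \tag{2}$$
We assume that $F:[0,\infty)^2\to\mathbb R$ is continuous and that, for some $\lambda,\Lambda>0$,
$$\lambda r^2-\Lambda(1+s^2)\le F(r,s)\le\Lambda(1+r^2)-\lambda s^2 . \tag{Q}$$
This says that each population dislikes being extremely crowded. No convexity is assumed.

The controls act on separate equations and do not appear in the cost, so the usual Isaacs condition always holds. We show that the limit is governed by a second Isaacs condition, in which the densities take the place of the controls:
$$\min_{r\ge0}\max_{s\ge0}\{F(r,s)-pr-qs\}=\max_{s\ge0}\min_{r\ge0}\{F(r,s)-pr-qs\}\quad\text{for all }p,q\in\mathbb R. \tag{I}$$
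Under (Q), the following alternative holds in every dimension, for every horizon and for all positive speeds.

* **If (I) holds**, denote its two sides by $\Psi(p,q)$. For all Lipschitz data, as $\sigma_X,\sigma_Y\to0$ and $M_X,M_Y\to\infty$ in any manner, the lower and upper values converge to
$$W=\inf_{q}\sup_{p}\int\Big(\Psi(p(x),q(x))+\bar m^X(x)\min_{\overline B(x,c_XT)}p+\bar m^Y(x)\max_{\overline B(x,c_YT)}q\Big)dx, \tag{3}$$
where $p,q$ range over $C(\mathbb T^d)$. Each population can almost guarantee $W$ without observing the other (Theorem 3.1).
* **If (I) fails**, there are constant data and numbers $v_-<v_+$ with the following property. With measurable controls and $0<\sigma_X,\sigma_Y\le1$, both values are at most $v_-$ when $\sigma_X/\sigma_Y$ is small, and at least $v_+$ when it is large. The same gap occurs without diffusion, when one of $M_X,M_Y$ is large enough in terms of the other (Theorem 3.2).

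For a $C^2$ cost with $F_{rs}>0$, condition (I) means exactly that $F$ is convex-concave (Proposition 3). The lions and antelopes cost $F=rs$ does not satisfy (Q), and we treat it separately, on $\mathbb R^d$ and without diffusion. For compactly supported Lipschitz data, with the lions on a convex set, we find the limit value and its asymptotics for all speeds (Theorem 4.1).

The main difficulty is the necessity of (I). A mass of bounded speed can split into fine stripes in an arbitrarily short time. Hence the less regularized population has the last move, which brings in the envelopes $\operatorname{Cav}\operatorname{Vex}F$ and $\operatorname{Vex}\operatorname{Cav}F$, familiar from repeated games [1]. However, (I) may fail even when these envelopes agree. The less regularized population must then correlate its density with the pattern of its opponent. It must do so at all scales, possibly at a much lower speed, and even if the opponent passes through arbitrarily concentrated states. A non-anticipating truncation of solutions of the continuity equation (Lemma 4) makes this possible.

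Games on spaces of measures are studied, for instance, in [6, 7, 12, 13], with costs that are continuous for a Wasserstein distance. A cost (2) satisfying (Q) never has this continuity. Saddle points of a bilinear transport problem appear in [5]. Hopf-type formulas for nonconvex equations in finite dimension are given in [4]. The static question of minimax equality under affine perturbations is studied in [14], for functions that are concave in one variable, by a comparison of differentials related to the one in §3.3. To our knowledge, no criterion was known for the convergence of the games (1)–(2). Two of our tools adapt classical ideas: the Calderón–Zygmund stopping time argument [17] in Lemma 4, and the parametrized loops of convex integration [11] in Lemma 5.

Section 2 describes what a single mass can reach. Section 3 proves the alternative. Section 4 contains the examples, and Section 5 indicates what remains open.

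## 2. On the reachable distributions: estimates and technicalities

We identify functions on $\mathbb T^d$ with periodic functions, and absolutely continuous measures with their densities. We fix a smooth even probability density $\eta$ supported in the unit ball and set $\eta_h=h^{-d}\eta(\cdot/h)$. The $L^p$ norm in space is $\|\cdot\|_p$.

### 2.1. The equation for one mass

Let $\bar m\ge0$ be Lipschitz, let $\beta$ be measurable with $|\beta|\le c$, and consider
$$m_t-\sigma\Delta m+\operatorname{div}(\beta m)=0,\qquad m(0)=\bar m. \tag{4}$$
We call $\beta$ *regular* if, for some finite $M$,
$$\|D\beta(t)\|_\infty+\|D^2\beta(t)\|_\infty\le M\quad\text{for a.e. }t. \tag{5}$$
This is a simpler variant of the derivative bounds in [3], with the speed limit kept separate from $M$.

We recall some standard facts. If $\sigma>0$, then (4) has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$. If $\sigma=0$ and $\beta$ is regular, the solution is the push-forward of $\bar m$ by the flow. It is then Lipschitz in $(x,t)$, with a constant depending only on $d,\bar m,c,M,T$. In both cases the evolution preserves mass and order.

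For a fixed regular control, the solutions $m_\sigma$ converge to $m_0$ in $C([0,T];L^2)$ as $\sigma\to0$. Indeed, $e=m_\sigma-m_0$ satisfies
$$\tfrac{d}{dt}\|e\|_2^2\le\|\operatorname{div}\beta\|_\infty\|e\|_2^2+\tfrac\sigma2\|\nabla m_0\|_2^2 .$$

### 2.2. The reachable set

Let $\mathcal K(\bar m,R)$ be the set of second marginals of the transport plans that have first marginal $\bar m$ and are supported in $\{\operatorname{dist}(x,y)\le R\}$. It is convex and weakly-$*$ compact. For continuous $q$, a measurable choice of maximum points gives
$$\max_{\rho\in\mathcal K(\bar m,R)}\int q\,d\rho=\int q^R\,\bar m,\qquad q^R(x):=\max_{\overline B(x,R)}q. \tag{6}$$

A *$c$-curve* is a pair $(\nu,E)$ with $0\le\nu\in C([0,T];L^1)$, $\nu_t+\operatorname{div}E=0$ and $|E|\le c\nu$. It satisfies
$$\nu(t')\in\mathcal K\big(\nu(t),c(t'-t)\big)\quad\text{for }t\le t'. \tag{7}$$
To see this, note that $\eta_\varepsilon*\nu+\varepsilon$ is transported by the regular field $\eta_\varepsilon*E/(\eta_\varepsilon*\nu+\varepsilon)$, and pass to the limit in the plans given by its flow.

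If $m$ solves (4), then
$$\nu(t)=e^{\sigma(T-t)\Delta}m(t),\qquad E(t)=e^{\sigma(T-t)\Delta}(\beta m)(t) \tag{8}$$
is a $c$-curve from $e^{\sigma T\Delta}\bar m$ to $m(T)$. Up to time $t$, it depends only on the control up to time $t$.

**Lemma 1.** *Let $\sigma=0$, let $L>0$ be a Lipschitz constant of $\bar m$, and let $\rho\in\mathcal K(\bar m,cT)$. For every $\varepsilon>0$ there is a regular control of speed at most $c$ such that*
$$m(T)\le\eta_\varepsilon*\rho+L\varepsilon .$$
*This also holds on $\mathbb R^d$ if $\bar m$ has compact support. On $\mathbb T^d$, if $\rho\in L^2$, these final densities converge to $\rho$ in $L^2$ as $\varepsilon\to0$.*

*Proof.* Move the mass along segments according to a plan. This gives measures $\mu(t),E(t)$ with $\mu_t+\operatorname{div}E=0$, $|E|\le c\mu$, $\mu(0)=\bar m$ and $\mu(T)=\rho$. The function $\tilde m=\eta_\varepsilon*\mu+L\varepsilon$ solves the continuity equation with the regular control $\eta_\varepsilon*E/\tilde m$. Since $\tilde m(0)\ge\bar m$, we have $m\le\tilde m$.

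On the torus, $\|\tilde m(T)-m(T)\|_1=L\varepsilon$ and $\tilde m(T)\to\rho$ in $L^2$. Vitali's theorem gives the last claim. $\square$

We write $\operatorname{Vex}$ for the convex envelope in $r\in[0,\infty)$, and $\operatorname{Cav}$ for the concave envelope in $s\in[0,\infty)$. We shall often use the following elementary fact and its concave counterpart. Suppose that $f(y,r)$ is continuous and superlinear in $r$, locally uniformly in a parameter $y$. Then $\operatorname{Vex}f$ is continuous, and
$$\operatorname{Vex}f(y,r)=\int f(y,\xi)\,d\pi(\xi) \tag{9}$$
for a probability $\pi$ with mean $r$ and at most two atoms. The atoms stay bounded when $(y,r)$ stays in a compact set, because they are contact points of a supporting line. This boundedness gives lower semicontinuity. Upper semicontinuity follows by rescaling the atoms if $r>0$, and from $\operatorname{Vex}f\le f$ if $r=0$.

**Lemma 2.** *Let $\sigma=0$, and let $f$ be continuous on $\mathbb T^d\times[0,\infty)$ with $\lambda r^2-C\le f(x,r)\le C(1+r^2)$. For every $\rho\in\mathcal K(\bar m,cT)\cap L^2$,*
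$$\inf_{\beta\text{ regular},\,|\beta|\le c}\int f(x,m(T))\le\int\operatorname{Vex}f(x,\rho).$$

*Proof.* Both integral functionals are continuous on the nonnegative functions of $L^2$. By Lemma 1, stopping slightly before time $T$, we may assume that $\rho$ is continuous and belongs to $\mathcal K(\bar m,R')$ with $R'<cT$.

Partition the torus into cubes $Q$ of diameter less than $cT-R'$. Let $x_Q$ be the center of $Q$ and $\rho_Q$ the mean of $\rho$ on $Q$. On $Q$, let $\rho'$ take the two values given by (9) at $(x_Q,\rho_Q)$, in the corresponding proportions. Then $\rho'$ and $\rho$ have the same mass in every cube, so $\rho'\in\mathcal K(\bar m,cT)$. The functions $\rho'$ are bounded independently of the partition. Hence $\int f(x,\rho')\to\int\operatorname{Vex}f(x,\rho)$ as the mesh vanishes. Apply Lemma 1 to $\rho'$. $\square$

We use Sion's theorem [16] in this form: a separately continuous convex-concave function on a product of convex sets, one of which is compact, satisfies the minimax equality.

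**Lemma 3.** *Let $f(x,s)$ be measurable in $x\in\mathbb T^d$, and continuous and concave in $s\ge0$. Suppose that $-\phi(x)-\Lambda s^2\le f(x,s)\le\phi(x)-\lambda s^2$ with $\phi\in L^1$. Put $f^*(x,q)=\max_{s\ge0}\{f(x,s)-qs\}$. Then*
$$\sup_{\nu\in\mathcal K(\bar m,R)\cap L^2}\int f(x,\nu)=\inf_{q\in C(\mathbb T^d)}\int\big(f^*(x,q)+q^R\bar m\big).$$

*Proof.* We have $-\phi\le f^*\le\phi+q^2/(4\lambda)$, so $q\mapsto\int f^*(x,q)$ is convex and continuous on $L^2$. By (6) and Sion's theorem, the right-hand side equals
$$\sup_{\nu\in\mathcal K(\bar m,R)}\ \inf_{q}\Big\{\int f^*(x,q)+\int q\,d\nu\Big\}.$$
If the inner infimum is finite, then $\int q\,d\nu\ge-C-\|q\|_2^2/(4\lambda)$ for all $q$, which forces $\nu\in L^2$. For such $\nu$, the infimum can be taken over $q\in L^2$. Choose $q(x)$ as the best of the first $n$ rational numbers and let $n\to\infty$. By monotone convergence, the infimum is
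$$\int\inf_{q\in\mathbb R}\{f^*(x,q)+q\nu(x)\}\,dx=\int f(x,\nu).\qquad\square$$

## 3. The differential game model

Fix $T,c_X,c_Y>0$ and nonnegative Lipschitz data $\bar m^X,\bar m^Y$. For $i\in\{X,Y\}$, let $\sigma_i\in[0,1]$ and $M_i\in(0,\infty]$, with $M_i<\infty$ if $\sigma_i=0$. The controls of population $i$ are the measurable fields bounded by $c_i$ that satisfy (5) with $M=M_i$. When $M_i=\infty$, no regularity is required. We put
$$R_i=c_iT,\qquad\mathcal K_i=\mathcal K(\bar m^i,R_i).$$

A strategy maps the controls of the opponent to one's own controls. It is non-anticipating if its output on $[0,t]$ depends only on its input on $[0,t]$. As in [10, 3], the lower and upper values are
$$\underline V=\inf_{\gamma^X}\sup_\beta J(\gamma^X[\beta],\beta),\qquad\overline V=\sup_{\gamma^Y}\inf_\alpha J(\alpha,\gamma^Y[\alpha]),$$
over non-anticipating strategies.

A strategy has *delay* $h>0$ if its output on $[0,t]$ depends only on its input before time $t-h$. A fixed control is an example. If $\gamma^X$ has a delay, then
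$$\max\{\underline V,\overline V\}\le\sup_\beta J(\gamma^X[\beta],\beta). \tag{10}$$
This is clear for $\underline V$. For $\overline V$, take any $\gamma^Y$ and iterate $\alpha\mapsto\gamma^X[\gamma^Y[\alpha]]$. After $\lceil T/h\rceil$ steps one reaches a fixed point, which is a reply to $\gamma^Y$ with the required cost.

Exchanging the populations replaces $F(r,s)$ by $-F(s,r)$ and preserves (Q) and (I). Thus every statement about $X$ has a symmetric one about $Y$.

### 3.1. The envelopes of the final cost

From now on in this section $F$ satisfies (Q). Set
$$G=\operatorname{Vex}F,\qquad H^-=\operatorname{Cav}\operatorname{Vex}F,\qquad H^+=\operatorname{Vex}\operatorname{Cav}F.$$
These functions are continuous. They satisfy (Q), because both bounds in (Q) are convex in $r$ and concave in $s$. The function $H^-(\cdot,s)$ is a supremum of averages of convex functions, so $H^-$ is convex-concave, and likewise $H^+$. Since $H^+$ is a majorant of $G$ that is concave in $s$,
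$$G\le H^-\le H^+\le\operatorname{Cav}F.$$

Let $\Psi^+$ and $\Psi^-$ be the left and right sides of (I). By (Q) they are finite and continuous. Replacing $F$ by $G$ does not change $\Psi^-$, and replacing $F$ by $\operatorname{Cav}F$ does not change $\Psi^+$.

We recall [9, Ch. VI, Prop. 2.2]. A continuous convex-concave function $U$ on a product of nonempty closed convex subsets of Hilbert spaces has a saddle point, provided $U(\cdot,y_0)\to+\infty$ and $U(x_0,\cdot)\to-\infty$ at infinity for some $x_0,y_0$. In particular $H^\pm(r,s)-pr-qs$ has a saddle point, whose value we call $\Psi_{H^\pm}(p,q)$. It follows that
$$\Psi^-\le\Psi_{H^-}\le\Psi_{H^+}\le\Psi^+. \tag{11}$$

For $U$ satisfying (Q), put $U^*(r,q)=\max_{s\ge0}\{U(r,s)-qs\}$. If (I) holds, then (11) shows that $F^*(\cdot,q)$ and the two convex functions $(H^\pm)^*(\cdot,q)$ have the same Legendre transform. Since $(H^\pm)^*$ determines $H^\pm$, we obtain
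$$H^-=H^+=:H\quad\text{and}\quad\operatorname{Vex}F^*=H^*\qquad\text{under (I)}. \tag{12}$$

### 3.2. The limit value when (I) holds

**Theorem 3.1.** *Assume (Q) and (I). Then $\int H(\rho,\nu)$ has a saddle point on $(\mathcal K_X\cap L^2)\times(\mathcal K_Y\cap L^2)$, and its saddle value is the number $W$ in (3). For every $\varepsilon>0$ there are regular controls $\alpha_\varepsilon,\beta_\varepsilon$ such that*
$$\sup_\beta J(\alpha_\varepsilon,\beta)\le W+\varepsilon,\qquad\inf_\alpha J(\alpha,\beta_\varepsilon)\ge W-\varepsilon$$
*whenever $\sigma_X+\sigma_Y+1/M_X+1/M_Y$ is small enough. In particular, $\underline V$ and $\overline V$ converge to $W$ as this sum tends to zero.*

*Proof.* The saddle point $(\rho^*,\nu^*)$ exists by (Q) and the result of [9] just recalled. Call its value $W$. Lemma 3, with $f(x,s)=H(\rho(x),s)$, gives for each $\rho\in\mathcal K_X\cap L^2$
$$\sup_{\nu\in\mathcal K_Y\cap L^2}\int H(\rho,\nu)=\inf_q\int\big(H^*(\rho,q)+q^{R_Y}\bar m^Y\big). \tag{13}$$
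The same lemma, applied to $(x,r)\mapsto-H^*(r,q(x))$, gives
$$\inf_{\rho\in\mathcal K_X\cap L^2}\int H^*(\rho,q)=\sup_p\int\Big(\Psi(p,q)+\bar m^X(x)\min_{\overline B(x,R_X)}p\Big)dx .$$
Minimizing (13) over $\rho$ and exchanging the two infima proves (3).

By (13), there is a continuous $q$ with $\int(H^*(\rho^*,q)+q^{R_Y}\bar m^Y)<W+\varepsilon$. Apply Lemma 2 to $F^*(r,q(x))$ and use (12). We obtain a regular control $\alpha_\varepsilon$ whose solution $m_0^X$ without diffusion satisfies
$$\int\big(F^*(m_0^X(T),q)+q^{R_Y}\bar m^Y\big)<W+\varepsilon. \tag{14}$$
This control is admissible for large $M_X$. Since $F(r,s)\le F^*(r,q)+qs$, formulas (6)–(8) give, for every $\beta$,
$$J(\alpha_\varepsilon,\beta)\le\int F^*(m^X(T),q)+\int q^{R_Y}e^{\sigma_YT\Delta}\bar m^Y .$$
The right-hand side does not depend on $\beta$, and tends to the left-hand side of (14) as $\sigma_X,\sigma_Y\to0$. The control $\beta_\varepsilon$ is obtained by symmetry. The last claim follows from (10) and its symmetric version. $\square$

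### 3.3. Non-existence of the limit when (I) fails

In this subsection the data are positive constants, $\bar m^X=r_0$ and $\bar m^Y=s_0$.

**Definition 1.** Population $X$ *secures* $v$ at $(r_0,s_0)$ if there are $k>0$ and $\Xi:(0,\infty)\to(0,\infty)$ such that $\underline V,\overline V\le v$ in both of the following regimes:

* (a) $M_X=M_Y=\infty$ and $0<\sigma_X\le k\sigma_Y$;
* (b) $\sigma_X=\sigma_Y=0$ and $M_X\ge\Xi(M_Y)$.

Population $Y$ *secures* $v$ if $\underline V,\overline V\ge v$ in the corresponding regimes with $X$ and $Y$ exchanged.

**Theorem 3.2.** *Assume (Q), and suppose that (I) fails. For all $T,c_X,c_Y>0$ there are $r_0,s_0>0$ and $v_-<v_+$ such that $X$ secures $v_-$ and $Y$ secures $v_+$ at $(r_0,s_0)$. In particular, for these data neither value has a limit as $(\sigma_X,\sigma_Y)\to(0,0)$ with measurable controls, or as $(M_X,M_Y)\to(\infty,\infty)$ without diffusion.*

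We first build the strategy of $X$ from two lemmas. The first one replaces the evolution of $Y$ by an evolution with bounded density and bounded flux, which even a slow population can imitate with small amplitude. The point is that its error involves only the *final* concentration of $Y$, although the construction does not look ahead.

**Lemma 4.** *There is $C_1=C_1(d,c_Y)\ge1$ with the following property. Let $K\ge s_0$. To every $c_Y$-curve $(\nu,E)$ with $\nu(0)=s_0$ one can associate, in a non-anticipating way, a pair $(\hat u,\hat E)$ such that, for $0\le t<T$,*
$$\hat u(t)=s_0-\operatorname{div}\int_0^t\hat E,\qquad0\le\hat u\le C_1K,\qquad|\hat E|\le C_1K,$$
$$\|\hat u(t)-\eta_{T-t}*\nu(t)\|_1\le C_1\|(\nu(T)-K)^+\|_1. \tag{15}$$

*Proof.* Put $c=c_Y+1$ and $\zeta_h(z)=(z/h)\eta_h(z)$, so that $\partial_h\eta_h=-\operatorname{div}\zeta_h$. For $t<T$ define
$$u(t)=\eta_{T-t}*\nu(t),\qquad j(t)=\eta_{T-t}*E(t)-\zeta_{T-t}*\nu(t).$$
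Then $u$ is locally Lipschitz, $u(0)=s_0$, $u_t+\operatorname{div}j=0$ and $|j|\le cu$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, acting on periodic functions. If $h=T-t'$ and $|x-x'|\le ch$, then (7) gives
$$u(x',t')\le\frac{\|\eta\|_\infty}{h^d}\int_{B(x',h)}\nu(t')\le\frac{\|\eta\|_\infty}{h^d}\int_{B(x,2ch)}\nu(T)\le C_0\,\mathcal M[\nu(T)](x), \tag{16}$$
with $C_0=C_0(d,c_Y)\ge1$. Set $K'=2C_0K$. We switch the flux off in cones issuing from the points where $u\ge K'$. More precisely, let
$$\tau(x)=\min\Big\{T,\ \inf_{u(x',t')\ge K'}\Big(t'+\frac{|x-x'|}{c}\Big)\Big\},\qquad\hat E=j\,\mathbf 1_{\{t<\tau(x)\}},$$
and define $\hat u$ by the formula in the statement. The function $\tau$ is periodic, positive and $1/c$-Lipschitz. The construction is non-anticipating, because $\min\{\tau,t\}$ depends only on $u$ up to time $t$. For $t<\tau(x)$ we have $u(x,t)<K'$, so $|\hat E|\le cK'$.

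To bound $\hat u$, take $0<\kappa<\min\tau$ and $\chi=\min\{1,(\tau(x)-t)^+/\kappa\}$. Then $\chi(0)=1$ and $c|\nabla\chi|\le-\chi_t$ a.e. The product rule gives
$$s_0-\operatorname{div}\int_0^t\chi j=\chi(t)u(t)+\int_0^t(-u\chi_t-j\cdot\nabla\chi).$$
The last integrand lies between $0$ and $-2K'\chi_t$. Hence the right-hand side lies between $0$ and $K'\chi(t)+2K'(1-\chi(t))$. Letting $\kappa\to0$ in the sense of distributions shows that $\hat u(t)$ is a function with values in $[0,2K']$.

On the open set $\{\tau>t\}$ we have $\hat u(t)=u(t)$. If $\tau(x)\le t$, then (16) gives $\mathcal M[\nu(T)](x)\ge2K$, and so $\mathcal M[(\nu(T)-K)^+](x)\ge K$. By the weak type $(1,1)$ inequality [17],
$$|\{\tau\le t\}|\le\frac{C(d)}K\|(\nu(T)-K)^+\|_1 .$$
Finally, $\hat u(t)$ and $u(t)$ have the same integral. Therefore
$$\|\hat u(t)-u(t)\|_1=2\int(\hat u(t)-u(t))^+\le4K'\,|\{\tau\le t\}|,$$
which proves (15). $\square$

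The second lemma describes the last move. Set
$$I_0=[r_0/2,3r_0/2],\qquad\Gamma(r,s)=\max\{G(r,s),-1-s\}.$$

**Lemma 5.** *For every $\varepsilon>0$ there are $C,\delta>0$ with the following property. Let $0<h\le1$, let $\rho_0:\mathbb T^d\to I_0$ be measurable, and let $0\le\nu'\in L^1$. There is a smooth field $P$ such that $\rho_1=\eta_h*\rho_0$ and $\rho_2=\rho_1+\operatorname{div}P$ satisfy*
$$\rho_2\ge1/C,\qquad|P|\le\tfrac12c_Xh\min\{\rho_1,\rho_2\},\qquad|D^nP|\le Ch^{1-n}\quad(0\le n\le3).$$
*Moreover, for every $0\le\nu\in L^2$ with $\sup_{|z|\le h}\|\nu'(\cdot+z)-\nu\|_1\le\delta$,*
$$\int F(\rho_2,\nu)\le\int\Gamma(\rho_1,\nu)+3\varepsilon .$$

*Proof. Step 1: the profile.* We construct a smooth function $w(r,s,z)$, bounded above and away from zero, which is $1$-periodic in $z$ with mean $1$, equals $1$ for large $s$, and satisfies
$$\int_0^1F(rw(r,s,z),s)\,dz\le\Gamma(r,s)+\varepsilon\quad\text{on }I_0\times[0,\infty). \tag{17}$$
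Choose $K_1$ such that $F(r,s)\le-1-s$ for $r\in I_0$ and $s\ge K_1$. By (9), each point of $I_0\times[0,K_1]$ has a bounded neighborhood on which
$$\int F(r\xi,s)\,d\pi(\xi)<\Gamma(r,s)+\varepsilon/2$$
for one fixed finitely supported probability $\pi$ of mean $1$. On $I_0\times(K_1,\infty)$ the unit mass at $1$ has this property. A finite partition of unity combines these probabilities into a family $\pi_{r,s}$ satisfying the same inequality. This family has continuous weights on a fixed finite set, and is the unit mass at $1$ for large $s$.

Let $w_0(r,s,\cdot)$ be the quantile function of $\pi_{r,s}$, extended periodically. It is bounded, and uniformly continuous in $(r,s)$ with values in $L^1(0,1)$. Extend it to $(r,s)\in\mathbb R^2$ by nearest-point projection, mollify it in all variables, and take a convex combination with the constant $1$. These operations preserve the mean. If the mollification radius and the weight of $1$ are small, (17) follows.

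*Step 2: large values of $s$.* Take $K_2\ge K_1$ such that $w=1$ for $s\ge K_2$. Take $a_0,a_1>0$ such that $2a_0\le rw\le a_1-1$ for $r\in I_0$. On $[0,a_1]\times I_0\times[0,\infty)$ define
$$\Phi(r',r,s)=\max\{F(r',s)-\Gamma(r,s),-N\},$$
where $N$ is the maximum of $|F(r',s)-\Gamma(r,s)|$ for $s\le K_2$. Then
$$\int_0^1\Phi(rw(r,s,z),r,s)\,dz\le\varepsilon. \tag{18}$$
For $s\le K_2$ this is (17), and for $s\ge K_2$ the integrand is nonpositive. By (Q), there is $K_3$ such that $\Phi=-N$ for $s\ge K_3$. In particular, $\Phi$ is bounded and uniformly continuous.

*Step 3: the stripes.* Let $g=\eta_h*\min\{\nu',K_3\}$. The derivatives of order $n\le3$ of $\rho_1$ and $g$ are $O(h^{-n})$. Here and below, all bounds are independent of $h,\rho_0,\nu'$. Given $\kappa\in(0,1)$, choose $\ell\in[\kappa h/2,\kappa h]$ with $1/\ell\in\mathbb N$, and set
$$\Theta(r,s,z)=r\int_0^z(w(r,s,z')-1)\,dz',\qquad P(x)=\ell\,\Theta(\rho_1(x),g(x),x_1/\ell)\,e_1 .$$
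This field is periodic, $|P|=O(\kappa h)$, and
$$\rho_2=\rho_1\,w(\rho_1,g,x_1/\ell)+O(\kappa).$$
Along a segment of length $\ell$ parallel to $e_1$, the functions $\rho_1$ and $g$ vary by $O(\kappa)$. Using (18) on such segments, we can fix $\kappa$ so small that
$$a_0\le\rho_2\le a_1,\qquad|P|\le\tfrac12c_Xha_0,\qquad\int\Phi(\rho_2,\rho_1,g)\le2\varepsilon .$$
Since $\rho_1\ge r_0/2\ge a_0$, the stated bounds on $P$ follow.

The hypothesis on $\nu$ gives $\|g-\min\{\nu,K_3\}\|_1\le\delta$. Hence, for small $\delta$,
$$\int\big(F(\rho_2,\nu)-\Gamma(\rho_1,\nu)\big)\le\int\Phi(\rho_2,\rho_1,\min\{\nu,K_3\})\le3\varepsilon.\qquad\square$$

The two lemmas reduce the construction of a strategy to an inequality between real numbers.

**Proposition 1.** *Let $K\ge s_0$, $b\ge0$, $v\in\mathbb R$ and $|\theta|C_1K\le\min\{r_0/2,c_Xr_0/4\}$. Suppose that*
$$\Gamma\big(r_0+\theta(g-s_0),s\big)\le v+b\big(|g-s|-C_1(s-K)^+\big) \tag{19}$$
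*for all $s\ge0$ and $g\in[0,C_1K]$. Then $X$ secures every $v'>v$ at $(r_0,s_0)$.*

*Proof.* Put $\varepsilon=(v'-v)/4$. Take $\delta$ from Lemma 5, reduced so that $b\delta\le\varepsilon$. Let $0<h\le\min\{1,T/3\}$, to be chosen later.

Given a control $\beta$, let $(\nu,E)$ be the curve (8) associated with $m^Y$. It goes from $s_0$ to $m^Y(T)$. Let $(\hat u,\hat E)$ be given by Lemma 4. Apply Lemma 5 with
$$\rho_0=r_0+\theta(\hat u(T-2h)-s_0),\qquad\nu'=\nu(T-2h),$$
and define
$$(m,E^X)(t)=\begin{cases}(r_0,\ 0),&0\le t\le h,\\[2pt]\big(r_0+\theta(\eta_h*\hat u(t-h)-s_0),\ \theta\,\eta_h*\hat E(t-h)\big),&h<t\le T-h,\\[2pt]\big(\rho_1+\frac{t-T+h}{h}\operatorname{div}P,\ -P/h\big),&T-h<t\le T.\end{cases}$$
This is a $(c_X/2)$-curve from $r_0$ to $\rho_2$. With $C$ independent of $h$ and $\beta$, it satisfies $m\ge1/C$ and $|D^nm|+|D^nE^X|\le Ch^{-n}$ for $n\le2$. Moreover, $m$ solves the first equation in (1) with the control
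$$\gamma^X[\beta]=\frac{E^X+\sigma_X\nabla m}{m}.$$
Whenever these controls are admissible, $\gamma^X$ is a strategy with delay $h$.

Suppose that every $\beta$ satisfies
$$\sup_{|z|\le3h}\|\nu(\cdot+z,T-2h)-\nu(T)\|_1\le\delta. \tag{20}$$
By (15), the function $g=\eta_h*\hat u(T-2h)$ then satisfies
$$\|g-\nu(T)\|_1\le C_1\|(\nu(T)-K)^+\|_1+\delta .$$
Since $\rho_1=r_0+\theta(g-s_0)$, Lemma 5 and (19) give
$$J(\gamma^X[\beta],\beta)\le\int\Gamma(\rho_1,\nu(T))+3\varepsilon\le v+b\delta+3\varepsilon\le v' .$$
In view of (10), it remains to ensure (20) and admissibility in the two regimes.

(a) We use $\|\nabla e^{\tau\Delta}f\|_1\le C\tau^{-1/2}\|f\|_1$ and $\|m^Y(t)\|_1=s_0$. Formula (8) gives
$$\|\nu_t(t)\|_1+\|\nabla\nu(t)\|_1\le C\big(\sigma_Y(T-t)\big)^{-1/2}.$$
Thus the left-hand side of (20) is at most $C\sqrt{h/\sigma_Y}$. Choose $h=\kappa_0\sigma_Y$, with $\kappa_0$ small and independent of $\sigma_Y\in(0,1]$. Then (20) holds, and
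$$|\gamma^X[\beta]|\le\frac{c_X}2+\frac{C\sigma_X}{\kappa_0\sigma_Y}\le c_X$$
when $\sigma_X/\sigma_Y$ is small enough.

(b) Here $\nu=m^Y$ is Lipschitz, uniformly over the controls with a given bound $M_Y$. Hence (20) holds for some $h=h(M_Y)$. The first two spatial derivatives of $\gamma^X[\beta]$ are bounded by $Ch^{-2}$, so this control is admissible for $M_X$ large in terms of $M_Y$. $\square$

We next determine when (19) can be satisfied. Subtracting an affine function from $F$ subtracts it from all the envelopes and preserves (Q), with other constants. By conservation of mass, it changes $J$ only by a constant. We use this normalization freely, and always form $\Gamma$ after normalizing.

**Proposition 2.** *Let $r_0,s_0>0$.*

1. *Population $X$ secures every $v>H^-(r_0,s_0)$.*
2. *Suppose that $H^-$ is differentiable at $(r_0,s_0)$, with gradient $(p,q)$, and that $\Psi^-(p,q)<\Psi_{H^-}(p,q)$. Then $X$ secures some $v<H^-(r_0,s_0)$.*

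*Proof.* Using a subgradient in $r$ and a supergradient in $s$, normalize so that $(r_0,s_0)$ is a saddle point of $H^-$ with value $0$. Then $G(r_0,s)\le H^-(r_0,s)\le0$ for all $s$. So (19) holds with $\theta=b=v=0$, which proves 1.

In case 2 we have $\nabla H^-(r_0,s_0)=0$, and $\min_rG(r,s)<0$ for every $s$. Let $Z=\{s:G(r_0,s)=0\}$, which is compact. For $s\in Z$, the convex functions $G(\cdot,s)\le H^-(\cdot,s)$ agree at $r_0$, and $r_0$ does not minimize the first one. Hence
$$\emptyset\ne\partial_rG(r_0,s)\subset\partial_rH^-(r_0,s),\qquad0\notin\partial_rG(r_0,s)\qquad(s\in Z). \tag{21}$$
In particular $s_0\notin Z$. By the concave version of (9), $s_0$ is therefore interior to $S=[\min Z,\max Z]$. On this interval $H^-(r_0,\cdot)=0$.

For $s\in S$, the one-sided derivatives are
$$\partial_r^\pm H^-(r_0,s)=\lim_{\tau\downarrow0}\frac{H^-(r_0\pm\tau,s)}{\pm\tau}. \tag{22}$$
Thus the right derivative is concave in $s$, and the left one is convex. Their difference is concave, nonnegative, and zero at the interior point $s_0$, so it vanishes on $S$. Their common value is then affine, say $a(s-s_0)$. By (21),
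$$\partial_rG(r_0,s)=\{a(s-s_0)\}\quad\text{for }s\in Z,\qquad a\ne0 .$$

Set $K=\max Z+1$, $d_0=\frac12\operatorname{dist}(s_0,Z)$ and $\mu=|a|d_0^2/2$. The subdifferential $\partial_rG$ is locally bounded and has closed graph for $r>0$. We can therefore choose a relatively open neighborhood $U\subset[0,K)$ of $Z$ and $\varrho>0$ such that, for $s\in U$ and $|r-r_0|\le\varrho$:

* $|s-s_0|\ge d_0$ and $\Gamma(r,s)=G(r,s)$;
* every element of $\partial_rG(r,s)$ is within $\mu/(C_1K)$ of $a(s-s_0)$.

Outside $U$ we have $\Gamma(r_0,s)<0$. Also, $\Gamma(r,s)=-1-s$ for large $s$, uniformly for $r$ near $r_0$. After reducing $\varrho$, there is thus $\mu'>0$ such that
$$\Gamma(r,s)\le-\mu'(1+s)\quad\text{for }s\notin U,\ |r-r_0|\le\varrho .$$

Take $\theta=-\varepsilon\operatorname{sign}a$ with $\varepsilon>0$ small. Let $g\in[0,C_1K]$ and $r=r_0+\theta(g-s_0)$. If $s\in U$, the subgradient inequality at $r$ and $G(r_0,s)\le0$ give
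$$\Gamma(r,s)\le-\varepsilon|a|(s-s_0)(g-s_0)+\varepsilon\mu\le-\varepsilon\mu+\varepsilon|a|K|g-s| .$$
If $s\notin U$, then
$$\Gamma(r,s)\le-\mu'(1+s)\le-\varepsilon\mu-\varepsilon|a|KC_1s .$$
So (19) holds with $v=-\varepsilon\mu<0$ and $b=\varepsilon|a|K$, and Proposition 1 applies. $\square$

Proposition 2 only concerns those $(p,q)$ that are gradients of $H^-$. The last lemma shows that these are enough.

**Lemma 6.** *Suppose that $\Psi^-(p,q)=\Psi_{H^-}(p,q)$ whenever $(p,q)$ is the gradient of $H^-$ at a point of differentiability in $(0,\infty)^2$. Then $\Psi^-=\Psi_{H^-}$ on $\mathbb R^2$.*

*Proof.* Fix $(p,q)$, and normalize so that $(p,q)=(0,0)$ and $\Psi_{H^-}(0,0)=0$. By (11), we must show that $\Psi^-(0,0)\ge0$. This holds if $G(\cdot,s)\ge0$ for some $s$.

The saddle points of $H^-$ form a nonempty compact set. Choose one, $(r_0,s_0)$, with $s_0$ maximal; its coordinates may vanish. Then
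$$G(r_0,s)\le H^-(r_0,s)\le0\le H^-(r,s_0)\quad\text{for all }r,s .$$
By (9), there are probabilities $\pi_r$ with mean $s_0$ such that $\int G(r,s)\,d\pi_r(s)\ge0$. Their supports stay bounded for bounded $r$. Let $S$ be the interval $\{s:H^-(r_0,s)=0\}$, which contains $s_0$.

*Case 1: $r_0=0$.* For $r>0$, choose an atom $s_r$ of $\pi_r$ with $G(r,s_r)\ge0$. Since $G(0,s_r)\le0$, convexity gives $G(\cdot,s_r)\ge0$ on $[r,\infty)$. Any limit point $s$ of $s_r$ as $r\to0$ satisfies $G(\cdot,s)\ge0$.

*Case 2: $r_0>0$ and $s_0$ is an endpoint of $S$.* Every weak limit of $\pi_r$ as $r\to r_0$ is supported in $S$ and has mean $s_0$. It is therefore the unit mass at $s_0$. Fix $r_1\ne r_0$ and take $r$ strictly between $r_0$ and $r_1$. The convex function $\int G(\cdot,s)\,d\pi_r(s)$ is nonpositive at $r_0$ and nonnegative at $r$, hence nonnegative at $r_1$. Letting $r\to r_0$ gives $G(r_1,s_0)\ge0$. By continuity, $G(\cdot,s_0)\ge0$.

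*Case 3: $r_0>0$ and $s_0$ is interior to $S$.* As in (22), the two one-sided derivatives in $r$ are concave and convex on $S$, so they are continuous at $s_0$. We have
$$\partial_r^-H^-(r_0,s_0)\le0\le\partial_r^+H^-(r_0,s_0).$$
If both inequalities were strict, $(r_0,s)$ would be a saddle point for some $s>s_0$, contrary to our choice. Suppose that the right derivative vanishes; the other case is symmetric.

The function $H^-$ is locally Lipschitz in $(0,\infty)^2$. By Rademacher's theorem there are points of differentiability $(r_n,s_n)$ with $r_n\downarrow r_0$ and $|s_n-s_0|=o(r_n-r_0)$. Let $(p_n,q_n)$ be the gradients there, a bounded sequence. Every limit point of $q_n$ is a supergradient of $H^-(r_0,\cdot)$ at $s_0$, hence is $0$. Every limit point of $p_n$ is a subgradient of $H^-(\cdot,s_0)$ at $r_0$, hence is nonpositive. On the other hand, since $H^-(r_n,s_0)\ge0\ge H^-(r_0,s_n)$,
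$$p_n\ge\frac{H^-(r_n,s_n)-H^-(r_0,s_n)}{r_n-r_0}\ge-C\,\frac{|s_n-s_0|}{r_n-r_0}\longrightarrow0 .$$
So $(p_n,q_n)\to(0,0)$. The hypothesis and the continuity of $\Psi^-$ and $\Psi_{H^-}$ give the conclusion. $\square$

*Proof (of Theorem 3.2).* By Proposition 2 and symmetry, at every point of $(0,\infty)^2$ population $X$ secures all levels above $H^-$, and population $Y$ secures all levels below $H^+$. Since (I) fails, one of the three inequalities in (11) is strict somewhere.

If it is the middle one, then $H^-\not\equiv H^+$. By continuity $H^-<H^+$ at some point of $(0,\infty)^2$, and we choose $v_-<v_+$ strictly between these two numbers.

If it is the first one, Lemma 6 and Proposition 2 give a point where $X$ secures some $v_-<H^-$. Since $H^-\le H^+$, population $Y$ secures there any $v_+\in(v_-,H^+)$.

The third inequality is symmetric to the first. $\square$

## 4. Two examples

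### 4.1. Costs of pursuit type

When $Y$ seeks $X$, it is natural to assume $F_{rs}>0$. Condition (I) is then easy to check.

**Proposition 3.** *Let $F\in C^2([0,\infty)^2)$ satisfy (Q) and $F_{rs}>0$. Then (I) holds if and only if $F$ is convex in $r$ and concave in $s$.*

*Proof.* If $F$ is convex-concave, its linear perturbations have saddle points by §3.1.

Conversely, assume (I). Fix $r_0,s_0>0$ and normalize so that $(r_0,s_0)$ is a saddle point of $H$. Let $S_X$ be the set of minimizers of $\max_sF(\cdot,s)$, and $S_Y$ the set of maximizers of $\min_rF(r,\cdot)$. By (I), every point of $S_X\times S_Y$ is a saddle point of $F$. By (12) and (9), $r_0$ belongs to the convex hull of $S_X$. Symmetrically, $s_0$ belongs to the convex hull of $S_Y$.

Thus $S_X$ contains some $r_1>0$, and $F_r(r_1,s)=0$ for all $s\in S_Y$. Since $F_{rs}>0$, this forces $S_Y=\{s_0\}$. Likewise $S_X=\{r_0\}$. Hence $F(r_0,s_0)=\Psi(0,0)=H(r_0,s_0)$, and so $F=H$. $\square$

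For instance, let $\varepsilon>0$. The cost $rs+\varepsilon(r^2-s^2)$ falls under Theorem 3.1. The cost with saturating predation,
$$\frac{rs}{1+r}+\varepsilon(r^2-s^2),$$
is not convex in $r$, and falls under Theorem 3.2. So does $r^2+rs-s^2+3\cos s$, although its two envelopes $H^\pm$ both equal $r^2+rs+\operatorname{Cav}(-s^2+3\cos s)$.

### 4.2. Lions and antelopes

We now consider the game described, for $d=1$, in [3, Section 4]. The space is $\mathbb R^d$, there is no diffusion, and
$$J=\int m^X(T)\,m^Y(T).$$
The antelopes $X$ minimize and the lions $Y$ maximize. The data are nonnegative, Lipschitz and compactly supported, with $\int\bar m^Y=1$. We put $\Omega=\{\bar m^Y>0\}$ and $B_R=B(0,R)$.

For a measure $\rho$, let $\rho^R(y)\in[0,\infty]$ be the supremum of $\int\phi\,d\rho$ over the probability densities $\phi\in C_c(B(y,R))$. This is the $L^\infty$ norm of $\rho$ on that ball, and it agrees with (6) for continuous densities.

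**Theorem 4.1.** *Suppose that $\Omega$ is convex. As $M_X,M_Y\to\infty$ in any manner, $\underline V$ and $\overline V$ converge to*
$$W(T)=\min_{\rho\in\mathcal K_X}\int_\Omega\rho^{R_Y}(y)\,\bar m^Y(y)\,dy. \tag{23}$$
*Each population can guarantee $W(T)$, up to any positive error, by a fixed regular control. Moreover:*

1. *if $c_X>c_Y$, then $W(T)=0$ for large $T$;*
2. *if $c_X<c_Y$, then $|B_{c_XT}|\,W(T)\to\int\bar m^X$ as $T\to\infty$;*
3. *if $c_X=c_Y$, then $|B_{c_XT}|\,W(T)\to\int_\Omega\bar m^X$ as $T\to\infty$.*

With equal speeds, then, only the initially surrounded antelopes count. This is an analogue for masses of Pshenichnyi's convex hull criterion [15]. Uniform spreading over an expanding ball, which gives the upper bounds below, also appears in Danskin's search game [8].

*Proof.* Call $\mathcal S(\rho)$ the integral in (23). By Fatou's lemma it is weakly-$*$ lower semicontinuous, and $\mathcal S(\bar m^X)<\infty$. So the minimum $W$ is finite and attained.

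*The antelopes.* A minimizer $\rho$ is absolutely continuous on the open convex set $O=\Omega+B_{R_Y}$, because $\rho^{R_Y}$ is finite a.e. in $\Omega$. We modify its plan twice.

First, if the open set $B(x,R_X)\setminus\overline O$ is nonempty, we spread the mass starting from $x$ uniformly over it. The remaining starting points form a closed convex set. Its boundary is negligible, and its interior points satisfy $\overline B(x,R_X)\subset O$. The resulting measure $\rho'$ is therefore absolutely continuous, and $\rho'\le\rho$ on $O$.

Second, we take the mass sent from $x$ into $\{\rho'>n\}$ and spread it uniformly over $B(x,R_X)$ instead. This gives bounded densities $\rho_n\in\mathcal K_X$ with
$$\mathcal S(\rho_n)\le W+\frac1{|B_{R_X}|}\int_{\{\rho'>n\}}\rho'\ \longrightarrow\ W .$$
Apply Lemma 1 to $\rho_n$. By (6), the resulting control $\alpha$ satisfies, for every $\beta$,
$$J(\alpha,\beta)\le\int(\eta_\varepsilon*\rho_n)^{R_Y}\bar m^Y+L\varepsilon\le\int\big(\eta_\varepsilon*\rho_n^{R_Y}\big)\bar m^Y+L\varepsilon .$$
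The last expression tends to $\mathcal S(\rho_n)$ as $\varepsilon\to0$.

*The lions.* Let $L>0$ now be a Lipschitz constant of $\bar m^Y$. For small $\varepsilon$, set $m_\varepsilon=(\bar m^Y-2L\varepsilon)^+$ and $c'=(1-\varepsilon)c_Y$. By Sion's theorem and (6),
$$w_\varepsilon:=\max_{\nu\in\mathcal K(m_\varepsilon,c'T)}\ \min_{\rho\in\mathcal K_X}\int\eta_\varepsilon*\nu\,d\rho=\min_{\rho\in\mathcal K_X}\int(\eta_\varepsilon*\rho)^{c'T}m_\varepsilon .$$
If minimizers $\rho_\varepsilon$ converge to $\rho$ along a subsequence, then testing against $\phi\in C_c(B(y,R_Y))$ gives $\liminf(\eta_\varepsilon*\rho_\varepsilon)^{c'T}(y)\ge\rho^{R_Y}(y)$. Hence $\liminf w_\varepsilon\ge W$ by Fatou's lemma. It is thus enough to find a regular control with $m^Y(T)\ge\eta_\varepsilon*\nu$, where $\nu$ attains $w_\varepsilon$.

Let $\Sigma$ be the convex hull of $\operatorname{supp}m_\varepsilon$, and put $\Sigma_t=\Sigma+\overline B_{\varepsilon+c't}$. Convexity of $\Omega$ gives $\Sigma_0\subset\Omega$. Move $m_\varepsilon$ to $\nu$ along segments and convolve with $\eta_\varepsilon$. This gives a spatially smooth $c'$-curve $(u,j)$ from $\eta_\varepsilon*m_\varepsilon$ to $\eta_\varepsilon*\nu$, supported in $\Sigma_t$ at time $t$.

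The velocity $j/u$ need not be regular where $u$ vanishes, so we add a background of lions. Since $u(0)\le(\bar m^Y-L\varepsilon)^+$, there is $0\le g_0\in C_c^\infty(\Omega)$, positive on $\Sigma_0$, with $g_0+u(0)\le\bar m^Y$. Transport $g_0$ by the regular field
$$b=c_Y\nabla\big(\eta_\kappa*\operatorname{dist}(\cdot,\Sigma)\big),$$
and call $g$ the solution. The gradient of the distance to a convex set is uniformly continuous away from that set. So, for small $\kappa$, we have $b\cdot\nabla\operatorname{dist}(\cdot,\Sigma)\ge c'$ outside $\Sigma_0$. A trajectory starting outside $\Sigma_0$ therefore stays outside $\Sigma_t$, and consequently $g(t)>0$ on $\Sigma_t$. Define
$$\beta=\frac{gb+j}{g+u}\ \text{ on }\Sigma_t,\qquad\beta=b\ \text{ elsewhere.}$$
Then $|\beta|\le c_Y$. The field is regular, because $\beta-b=(j-ub)/(g+u)$ has a smooth numerator supported in a compact set where $g$ is bounded below. It transports $g+u$. By comparison, $m^Y(T)\ge u(T)=\eta_\varepsilon*\nu$. Together with (10), this proves the convergence of both values.

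*Unequal speeds.* If $c_X>c_Y$ and $T$ is large, a translation of length $R_X$ takes all antelopes outside $O$, so $W=0$.

In every case, spreading the mass from each $x$ uniformly over $B(x,R_X)$ gives $|B_{R_X}|W\le\int\bar m^X$. If $c_X<c_Y$ and $T$ is large, every ball $B(y,R_Y)$ with $y\in\Omega$ contains $\operatorname{supp}\bar m^X+\overline B_{R_X}$. This set carries all the antelopes and has volume $(1+o(1))|B_{R_X}|$, which proves 2.

*Equal speeds.* Write $R=R_X=R_Y$. An antelope outside $\overline\Omega$ leaves $O$ by running straight away from its projection on $\overline\Omega$. Spreading the others uniformly gives $|B_R|W\le\int_\Omega\bar m^X$.

For the converse, fix a compact set $A\subset\Omega$. Choose $\delta>0$ and points $y_1,\dots,y_n$, with $B(y_i,\delta)\subset\Omega$, whose convex hull contains $A+\overline B_{3\delta}$. For $x\in A$ and a unit vector $e$, some $i$ satisfies $(y_i-x)\cdot e\ge3\delta$. For $R$ large and $0\le t\le R$, it follows that
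$$|x+te-y_i|^2\le t^2-6\delta t+(\operatorname{diam}\Omega)^2<(R-\delta)^2 .$$
So the balls $B(y_i,R-\delta)$ cover $A+\overline B_R$.

Let $\rho$ be a minimizer. On $B(y_i,R-\delta)$ we have $\rho\le\rho^R(y)$ for every $y\in B(y_i,\delta)$. Averaging with respect to $\bar m^Y$ shows that $\rho\le CW$ on $A+\overline B_R$, with $C$ independent of $R$. Moreover, some $y\in\Omega$ satisfies $\rho^R(y)\le W$, and the part of $A+\overline B_R$ outside $B(y,R)$ has volume $O(R^{d-1})$. Therefore
$$\int_A\bar m^X\le\rho(A+\overline B_R)\le W\big(|B_R|+O(R^{d-1})\big).$$
Let $R\to\infty$, and then let $A$ exhaust $\Omega$. $\square$

## 5. Something on the remaining cases

Some hypothesis on $\Omega$ is needed in Theorem 4.1. Take $d=1$ and equal speeds, and place the antelopes strictly inside a gap between two groups of lions. For large $T$ every point they can reach lies in $\Omega+B_{R_Y}$, so (23) is positive. Yet if $M_X\ge M_Y$ they can copy the lions' field. This keeps the supports disjoint and gives $\underline V=0$.

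For a common diffusion coefficient $\sigma_X=\sigma_Y\to0$, with the derivative bounds removed, Theorem 3.1 gives convergence under (Q) and (I). When (I) fails, Theorem 3.2 shows that the limits along the rays $\sigma_X=k\sigma_Y$ cannot all exist and coincide. It does not decide whether the limit exists along a single ray. We have not treated running costs either. For these, our proof of necessity would require a version of Lemma 4 whose error is integrated in time.
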